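# STRONG CONVERGENCE OF A VISCOSITY ITERATION FOR NONEXPANSIVE AND COCOERCIVE OPERATORS VIA INVARIANT BALLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short, self-contained proof is given of the strong convergence theorem of Li and Yang for a viscosity iteration with summable errors in a Hilbert space. Under their hypotheses, every ball around the expected limit, taken within the constraint set, is mapped into itself by all but finitely many of the error-free steps. These steps are contractions, so the distance from the iterates to the ball tends to zero. The three bounded variation conditions of the original theorem are not needed.

**Keywords.** Cocoercive operator; Invariant ball; Nonexpansive mapping; Variational inequality; Viscosity iteration.

## 1. Introduction-Preliminaries

Constrained problems in optimization and signal recovery often ask for a point that solves a variational inequality and a fixed point equation at once. Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed, and convex, and $Id$ is the identity. A mapping is *nonexpansive* if it is $1$-Lipschitz, and *$\xi$-contractive* if it is $\xi$-Lipschitz with $\xi\in(0,1)$. The set of fixed points of a mapping $T$ is written $Fix(T)$. A mapping $A:C\to H$ is *$c$-cocoercive*, where $c>0$, if

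$$\langle Ax-Ay,x-y\rangle\ge c\|Ax-Ay\|^2,\quad\forall x,y\in C.$$

Its variational inequality has the solution set

$$Sol(A,C)=\{x\in C:\langle Ax,y-x\rangle\ge0,\ \forall y\in C\}.$$

For a nonexpansive $T:C\to C$ with a fixed point, the Mann iteration $x_{n+1}=\gamma_nx_n+(1-\gamma_n)Tx_n$ may fail to converge in norm [8]. Halpern [9] obtained norm convergence by pulling each iterate toward an anchor. Moudafi [14] replaced the anchor by a contraction $f$, which gives the viscosity iteration

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n.$$

Iiduka and Takahashi [10] used anchoring to approximate a point of $Fix(T)\cap Sol(A,C)$. For the same problem, Li and Yang [11, Theorem 2.1] combined a viscosity step, a projection step, an error term, and a Mann step. Their proof bounds the iterates and then shows, one after another, that the successive differences and several residuals vanish. It identifies weak cluster points by maximal monotonicity and demiclosedness, and it applies a lemma on real sequences twice.

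Shorter routes are known for iterations of this kind. Chidume and Chidume [7] and Suzuki [17] showed that Mann averaging makes variation conditions on $\{\alpha_n\}$ unnecessary in the Halpern iteration. The shortest general technique that we know rests on Maingé's index selection lemma [13] and on Xu's lemma [19] for the recursion

$$a_{n+1}\le(1-t_n)a_n+t_nb_n.$$

Saejung and Yotkaew [16] combined the two in one statement; see also [2, 3]. With this technique, one first bounds the iterates. One then derives the recursion for the squared distance $a_n$ to the expected limit, together with a residual estimate. Finally, one treats separately the indices at which $a_n$ increases and the case in which $\{a_n\}$ converges, either explicitly or inside the proof of the sequence lemma.

In this paper, we prove the theorem of Li and Yang by studying the step mappings on one small ball instead of following the iterates. A single inequality shows that late steps map the ball into itself. A contraction that preserves a set also contracts the distance to that set, and this finishes the proof. The argument needs no preliminary bound on the iterates, no estimate of their residuals, no index selection, and no division into cases. Its ingredients are traced to earlier work in Remark 2.2.

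We take three textbook facts for granted. The first is the Banach contraction principle. The second is that bounded, closed, and convex subsets of $H$ are weakly sequentially compact. The third is that the nearest point projection $P_K$ onto a nonempty, closed, and convex set $K$ is characterized by $P_Kx\in K$ and

$$\langle x-P_Kx,y-P_Kx\rangle\le0,\quad\forall y\in K.\tag{1.1}$$

Adding two instances of (1.1) gives $\|P_Kx-P_Ky\|^2\le\langle x-y,P_Kx-P_Ky\rangle$. Thus $P_K$ is *firmly nonexpansive*, and in particular nonexpansive. It is also immediate from (1.1) that $Sol(A,C)=Fix(P_C(Id-\rho A))$ for every $\rho>0$.

The only lemma that we use is standard (compare [6]). We include its proof.

**Lemma 1.1.** *Let $T:C\to C$ be nonexpansive, let $A:C\to H$ be $c$-cocoercive, and suppose that $\Omega:=Fix(T)\cap Sol(A,C)\neq\emptyset$. For each $\rho\in(0,2c)$, the mapping $U_\rho:=TP_C(Id-\rho A)$ is nonexpansive and $Fix(U_\rho)=\Omega$. Moreover, $\Omega$ is closed and convex.*

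*Proof.* For $x,y\in C$, cocoercivity gives

$$\|(x-\rho Ax)-(y-\rho Ay)\|^2\le\|x-y\|^2-\rho(2c-\rho)\|Ax-Ay\|^2,\tag{1.2}$$

so $U_\rho$ is nonexpansive. Clearly $\Omega\subset Fix(U_\rho)$. Conversely, let $x=U_\rho x$, put $z=P_C(x-\rho Ax)$, and take $y\in\Omega$. Then

$$\|x-y\|=\|Tz-Ty\|\le\|z-y\|\le\|(x-\rho Ax)-(y-\rho Ay)\|,$$

and (1.2) forces $Ax=Ay$. Firm nonexpansiveness of $P_C$ now reads $\|z-y\|^2\le\langle x-y,z-y\rangle$, whence $\|x-z\|^2\le\|x-y\|^2-\|z-y\|^2\le0$. Thus $x=z\in Sol(A,C)$ and $x=Tz=Tx$.

Finally, a point $q\in C$ is fixed by $U_\rho$ if and only if $\|U_\rho x-q\|^2\le\|x-q\|^2$ for all $x\in C$ (for sufficiency, take $x=q$). Each of these conditions is a continuous affine inequality in $q$, so $\Omega$ is closed and convex. □

## 2. Main Results

**Theorem 2.1.** *Let $C$ be a nonempty, closed, and convex subset of a real Hilbert space $H$. Let $T:C\to C$ be nonexpansive, $A:C\to H$ be $c$-cocoercive, and $f:C\to C$ be $\xi$-contractive. Suppose that $\Omega:=Fix(T)\cap Sol(A,C)\ne\emptyset$. Given $x_0\in C$ and a bounded sequence $\{Err_n\}\subset C$, define*

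$$\begin{cases}w_n=(1-\alpha_n)x_n+\alpha_nf(x_n),\\ z_n=P_C(Id-r_nA)w_n,\\ y_n=(1-\beta_n)Tz_n+\beta_nErr_n,\\ x_{n+1}=\gamma_nx_n+(1-\gamma_n)y_n,\quad\forall n\ge0,\end{cases}$$

*where $\alpha_n,\gamma_n\in(0,1)$ and $\beta_n\in[0,1)$. Assume that*

(a) *$0<r\le r_n\le r'<2c$ and $\gamma_n\ge\gamma>0$ for some constants $r,r',\gamma$;*

(b) *$\alpha_n\to0$ and $\sum_{n=0}^\infty(1-\gamma_n)\alpha_n=\infty$;*

(c) *$\sum_{n=0}^\infty\beta_n<\infty$.*

*Then $\{x_n\}$ converges in norm to the unique point $\bar x\in\Omega$ such that $\bar x=P_\Omega f(\bar x)$.*

*Proof.* By Lemma 1.1, $P_\Omega f$ is a well-defined contraction of $C$. Let $\bar x$ be its unique fixed point. For $x\in C$, put

$$V_nx=U_{r_n}\big((1-\alpha_n)x+\alpha_nf(x)\big),\qquad G_nx=\gamma_nx+(1-\gamma_n)V_nx.$$

Then $Tz_n=V_nx_n$, and $G_n:C\to C$ is the $n$th step without its error. Fix $\varepsilon>0$ and let

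$$D=\{x\in C:\|x-\bar x\|\le\varepsilon\}.$$

**Step 1.** *$G_n(D)\subset D$ for all large $n$.*

Otherwise, for infinitely many $n$ there is $u_n\in D$ with $G_nu_n\notin D$. Along a subsequence of these indices, $u_n$ converges weakly to some $u\in D$ and $r_n\to\rho\in[r,r']$. All limits in this step are taken along that subsequence. Put $h_n=f(u_n)-u_n$, which is bounded, and $v_n=V_nu_n=U_{r_n}(u_n+\alpha_nh_n)$. We have

$$\|u_n-\bar x\|^2<\|G_nu_n-\bar x\|^2=\gamma_n\|u_n-\bar x\|^2+(1-\gamma_n)\|v_n-\bar x\|^2-\gamma_n(1-\gamma_n)\|u_n-v_n\|^2.$$

Rearrange, divide by $1-\gamma_n$, and use $\|v_n-\bar x\|\le\|u_n-\bar x+\alpha_nh_n\|$, which follows from Lemma 1.1. This gives

$$\gamma\|u_n-v_n\|^2\le\|v_n-\bar x\|^2-\|u_n-\bar x\|^2\le2\alpha_n\langle h_n,u_n-\bar x\rangle+\alpha_n^2\|h_n\|^2.\tag{2.1}$$

Hence $\|u_n-G_nu_n\|\le\|u_n-v_n\|\to0$. Since $u_n\in D$ and $G_nu_n\in C\setminus D$, it follows that $\|u_n-\bar x\|\to\varepsilon$. Also,

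$$\begin{aligned}\|u_n-U_\rho u\|&\le\|u_n-v_n\|+\|v_n-U_{r_n}u\|+\|U_{r_n}u-U_\rho u\|\\&\le\|u_n-v_n\|+\|u_n-u\|+\alpha_n\|h_n\|+|r_n-\rho|\,\|Au\|=\|u_n-u\|+o(1).\end{aligned}$$

By the weak convergence and boundedness of $\{u_n\}$,

$$\|u-U_\rho u\|^2=\lim\big(\|u_n-U_\rho u\|^2-\|u_n-u\|^2\big)\le0,$$

so $u\in Fix(U_\rho)=\Omega$. On the other hand, the right-hand side of (2.1) is nonnegative and $f$ is $\xi$-contractive, so

$$-\frac{\alpha_n}{2}\|h_n\|^2\le\langle f(u_n)-u_n,u_n-\bar x\rangle\le\langle f(\bar x)-\bar x,u_n-\bar x\rangle-(1-\xi)\|u_n-\bar x\|^2.$$

In the limit, $\langle f(\bar x)-\bar x,u-\bar x\rangle\ge(1-\xi)\varepsilon^2>0$. Since $\bar x=P_\Omega f(\bar x)$ and $u\in\Omega$, this contradicts (1.1).

**Step 2.** *$d_n:=\inf_{x\in D}\|x_n-x\|\to0$.*

For $x\in D$, we have $\|V_nx-\bar x\|\le\varepsilon+\|f(\bar x)-\bar x\|$. So there is a constant $M$ with $\|Err_n-V_nx\|\le M$ for all $n$ and all $x\in D$. The mapping $V_n$ is $(1-(1-\xi)\alpha_n)$-Lipschitz. Writing $t_n=(1-\xi)(1-\gamma_n)\alpha_n\in(0,1)$, we obtain for every $x\in D$

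$$\begin{aligned}\|x_{n+1}-G_nx\|&\le\gamma_n\|x_n-x\|+(1-\gamma_n)\big[(1-\beta_n)\|V_nx_n-V_nx\|+\beta_n\|Err_n-V_nx\|\big]\\&\le(1-t_n)\|x_n-x\|+M\beta_n.\end{aligned}$$

For large $n$, the left-hand side is at least $d_{n+1}$ by Step 1. Taking the infimum over $x\in D$ gives

$$d_{n+1}\le(1-t_n)d_n+M\beta_n.\tag{2.2}$$

Therefore, for large $m$ and all $n\ge m$,

$$d_{n+1}\le d_m\,e^{-(t_m+\cdots+t_n)}+M\sum_{k=m}^\infty\beta_k.$$

Let $n\to\infty$ and then $m\to\infty$. By (b) and (c), $d_n\to0$.

Since $\|x_n-\bar x\|\le d_n+\varepsilon$ and $\varepsilon>0$ was arbitrary, $x_n\to\bar x$. □

**Remark 2.1.** Theorem 2.1 contains [11, Theorem 2.1] in full. Li and Yang assume (a), (c), $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\gamma_n\le\gamma'<1$, and the last three conditions imply (b). They also assume that the series $\sum|\alpha_{n+1}-\alpha_n|$, $\sum|\gamma_{n+1}-\gamma_n|$, and $\sum|r_{n+1}-r_n|$ converge. These conditions play no part above, because two different steps are never compared. In view of [2, 3, 7, 16, 17], their removal is to be expected. The contribution of this paper is the proof.

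**Remark 2.2.** The idea of examining steps that move away from the expected limit is Maingé's [13]. A version of it in Barros et al. [5, Lemma 3.1] examines the indices at which a sequence crosses a fixed level. Both concern the actual iterates, and both need a second argument for sequences that eventually make no such move. For instance, the proof of [3, Lemma 3.3] goes through the residual and limit superior estimates twice. The new point here, as far as we know, is to apply the crossing argument to *all* points of a ball. The second argument is then replaced by the Lipschitz estimate of Step 2, which also absorbs the errors and makes a prior bound on $\{x_n\}$ unnecessary. This uses nonexpansiveness between arbitrary points, so, unlike [2], the proof does not cover quasi-nonexpansive mappings.

The other ingredients are classical. The verification of $u=U_\rho u$ is Opial's argument for demiclosedness [15] with a varying parameter; a general parametric statement is recorded in [4, Theorem 2.3]. Step 2 resembles the comparison of two orbits in [18] and [1, Lemma 3.2], with a ball in place of an orbit already known to converge. The recursion (2.2), solved above by direct iteration, is an elementary case of [12, Lemma 2].

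The choice $\beta_n=0$ gives the error-free statement, which contains [11, Corollary 2.1].

**Corollary 2.1.** *Let $H$, $C$, $T$, $A$, $f$, and $\Omega\ne\emptyset$ be as in Theorem 2.1, and let $\{\alpha_n\},\{\gamma_n\}\subset(0,1)$ and $\{r_n\}$ satisfy* (a) *and* (b). *For every $x_0\in C$, the sequence defined by*

$$x_{n+1}=\gamma_nx_n+(1-\gamma_n)TP_C(Id-r_nA)\big((1-\alpha_n)x_n+\alpha_nf(x_n)\big),\quad\forall n\ge0,$$

*converges in norm to the unique fixed point of $P_\Omega f$.*
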